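# A Batch-Size Law for Non-contrastive Learning with Target Filters, Unconstrained Features and Power-Law Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-contrastive learning can avoid collapse by passing its stop-gradient target through a high-pass spectral filter. The existing explanation uses population statistics, but the filter is computed on a mini-batch that is often much smaller than the output width. We analyze the mini-batch algorithm, for unconstrained features on a finite augmentation graph. For regularized power filters, the squared loss and decaying step sizes, we prove that randomly initialized SGD converges almost surely, with or without a momentum teacher. If the graph has slow power-law spectral decay and delocalized eigenvectors, and the regularization is small, the limit has effective rank $\Theta(\min\{k,B\})$, where $k$ is the width and $B$ the batch size. On every graph, if $k\ge 2B$, a ridge probe with fewer than $B$ labels and penalty at least the filter's regularization satisfies a risk bound of the same form as kernel regression with the true positive-pair kernel. Finally, the limit set by the batch size is not special to power filters. Under slow power-law decay, take any smooth rotation- and permutation-equivariant target map computed from one batch, with the squared or cosine loss. Every stable equilibrium of its mean dynamics has rank $O(B)$ at every width, provided a condition number of the design at that equilibrium is bounded.

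## 1 Introduction

Non-contrastive methods such as BYOL (Grill et al., 2020) and SimSiam (Chen & He, 2021) train an online branch to match a gradient-detached target branch. They use no negative pairs, and tolerance of small batches is often counted among their advantages. Zhuo et al. (2023) attributed their success to a Rank Differential Mechanism (RDM): the target has a flatter spectrum than the online output, so matching it raises the effective rank. They turned this idea into an algorithm that replaces the predictor by a high-pass target filter $\sigma^p$, $-1\le p<0$, and found it competitive with SimSiam.

Their analysis assumes aligned eigenspaces and treats one step of the population dynamics. Other analyses of stop-gradient learning also use population statistics (Tian et al., 2021; Halvagal et al., 2023; Arbel et al., 2026). The algorithm, however, takes the SVD of a single batch. In the CIFAR setting of Zhuo et al., a batch has $256$ rows and SimSiam has $2048$ output dimensions. Most feature directions are therefore invisible to the filter at each step. This leads to our question:

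> *How many dimensions can a rank differential sustain when it is created inside a mini-batch?*

We answer it for unconstrained features on a finite augmentation graph. Our contributions are as follows.

- **Mini-batch target filters converge.** For regularized versions of all the filters above, with the squared loss, decaying steps and random initialization, SGD converges almost surely on every graph (Theorem 1). If $k>B$, the limit solves a hidden convex problem up to an error term proportional to $B/(k-B)$ (Theorem 2). No eigenspace alignment is assumed.
- **The batch size sets the effective rank.** Under slow power-law decay, delocalized eigenvectors and small regularization, this limit has effective rank $\Theta(\min\{k,B\})$ (Theorem 3). On every graph, if $k>B$, it has a linear-probing guarantee for fewer than $B$ labels (Theorem 4).
- **Other regular batch designs face the same limit.** Under slow power-law decay, every stable equilibrium of any equivariant single-batch target map has rank $O(B)$ if its condition number is bounded (Theorem 5). This includes the cosine loss and dynamics with no objective function. The order $B$ is attained, and the conditioning assumption cannot be dropped.

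## 2 Related Work

**Dynamics of Non-contrastive Learning.** Tian et al. (2021) and Halvagal et al. (2023) derive eigenvalue dynamics for linear encoders on isotropic data. Ponce et al. (2025) show that stop-gradient updates are generally not Euclidean gradients. Our objective is descended in a different metric, so there is no conflict. The closest convergence result is by Arbel et al. (2026). They treat unconstrained features with an optimal ridge predictor and classify the stable equilibria of the population flow, without a momentum teacher. We treat a different asymmetry and its stochastic algorithm, where sampling changes the equilibria themselves.

**Batch Size and Dimensional Collapse.** Weng et al. (2022) whiten batches smaller than the width, and Weng et al. (2024) study power transformations of the batch spectrum. Both backpropagate through the transformation. Dai et al. (2026) point out that Barlow Twins and VICReg have a mini-batch bias and compute its order-$1/B$ term. To our knowledge, no earlier work determines how the rank learned by a stop-gradient method scales with the batch size.

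**Tools.** We use the augmentation graph of HaoChen et al. (2021) and the positive-pair kernel of Johnson et al. (2023). Our objective is of the type introduced by Hopfield (1984). Optimality of rank-deficient second-order points comes from low-rank semidefinite programming (Burer & Monteiro, 2003; Journée et al., 2010). Averaging a second-order condition over directions follows Mei et al. (2017). Other borrowed techniques are credited in the proofs.

## 3 Target Filters Descend a Hidden Mini-batch Objective

**Problem Setup.** Let $\mathcal X$ be a set of $n$ augmented samples. A positive pair $(x,x^+)$ consists of two independent augmentations of one random natural example. Its marginal is $\pi>0$. On $\mathcal H=L^2(\pi)$, define

$$(Au)(x)=\mathbb E[u(x^+)\mid x].$$

This operator is self-adjoint and $0\preceq A\preceq I$. It has eigenvalues $\mu_1\ge\mu_2\ge\cdots$, orthonormal eigenfunctions $\phi_j$, and pseudo-inverse $A^\dagger$. We set $\mu_j=0$ and $\phi_j=0$ for $j>n$.

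An encoder is a free array $Z=(z_x)_{x\in\mathcal X}\in\mathcal H^k$, with $\langle Z,Z'\rangle=\mathbb E z_x^\top z'_x$. Operators on $\mathcal H$ act on each column. The correlation matrix $\mathbb C=Z^*Z=\mathbb E z_xz_x^\top$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and the Gram operator is $K=ZZ^*$. Following Roy & Vetterli (2007),

$$\operatorname{erank}(\mathbb C)=\exp\Big(-\sum_jp_j\log p_j\Big),\qquad p_j=\lambda_j/\operatorname{Tr}\mathbb C.$$

For a batch $S=(x_1,\dots,x_B)$ drawn i.i.d. from $\pi$, let $Z_S\in\mathbb R^{B\times k}$ and $u_S\in\mathbb R^B$ collect the values on $S$. Put $\hat{\mathbb C}=Z_S^\top Z_S/B$ and $\hat K=Z_SZ_S^\top/B$.

**Target Filters.** Fix $0<q\le\frac12$ and $\varepsilon>0$, and let

$$h(\lambda)=(\lambda+\varepsilon)^{-q},\qquad T(X)=h(XX^\top/B)\,X.\tag{1}$$

As $\varepsilon\to0$, this is the filter $\sigma^{-2q}$ of Zhuo et al., up to a constant factor. The parameter $\varepsilon$ may be arbitrarily small.

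**Training.** At step $t$ we draw $B$ independent positive pairs $(x_i,x_i^+)$. Let $T_i$ be row $i$ of $T(Y_{S^+})$, where $Y$ is the teacher and $S^+=(x_i^+)$. We take a gradient step in $\mathcal H^k$ on $\frac1{2B}\sum_i|z_{x_i}-\operatorname{sg}(T_i)|^2$, where $\operatorname{sg}$ is the stop-gradient:

$$z_x\leftarrow z_x+\frac{\alpha_t}{B\pi(x)}\sum_{i:x_i=x}(T_i-z_x).\tag{2}$$

Either $Y=Z$, as in SimSiam, or $Y$ is a momentum teacher, updated simultaneously by $Y\leftarrow Y+\eta\alpha_t(Z-Y)$ with $\eta>0$.

**The Hidden Objective.** For a permutation-equivariant matrix $M(S)\in\mathbb R^{B\times B}$, define its *batch average* $\overline M$ on $\mathcal H$ by

$$\langle v,\overline Mu\rangle=\tfrac1B\mathbb E[v_S^\top M(S)u_S].$$

Let $G=\overline{h(\hat K)}$. The mean target $\bar T(Z)_x=\mathbb E[T(Z_S)_1\mid x_1=x]$ satisfies

$$\bar T(Z)=GZ=\nabla\Psi(Z),\qquad \Psi=\tfrac12\mathbb E\operatorname{Tr}\psi(\hat K),\quad\psi'=h.$$

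The mean dynamics are

$$\dot Z=A\bar T(Y)-Z,\qquad\text{with }Y=Z\text{ or }\dot Y=\eta(Z-Y).\tag{3}$$

Since $\Psi$ depends only on $K$, we can define

$$\mathcal E(K)=\tfrac12\operatorname{Tr}(A^\dagger K)-\Psi$$

for *admissible* $K$, meaning $K\succeq0$ with range in $\operatorname{ran}A$. The first term favors invariance to augmentation. The second spreads out $B$ independent samples, so the rest of the batch plays the role of negatives. As $\psi$ is concave, $\mathcal E$ is convex in $K$.

**Definition 1 (Stable state).** $Z$ is a stable state if $Z=AGZ$ and $\nabla^2\Psi(Z)[U,U]\le\langle U,A^\dagger U\rangle$ for all $U$ with columns in $\operatorname{ran}A$.

These are the first- and second-order conditions for minimizing $\mathcal E(ZZ^*)$.

**Theorem 1.** *Let $\alpha_t=\alpha_0(t+1)^{-a}$, with $\frac34<a\le1$ and $0<\alpha_0<\min_x\pi(x)$. With a momentum teacher, assume also $\eta\alpha_0<1$. Suppose the initial value of $Z$, respectively $(Z,Y)$, has a density and is independent of the batches. Then, for every graph and all $k,B$, the iteration (2) converges almost surely to a stable state.*

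It therefore suffices to study stable states. All proofs are in Appendix A.

## 4 The Batch-Size Law of the Rank Differential Mechanism

### 4.1 Width Beyond the Batch Size Makes Stable States Nearly Optimal

A stable state may use all $k$ dimensions, but each batch leaves at least $k-B$ of them empty. These empty directions change from batch to batch. Summing the second-order condition over a basis of $\mathbb R^k$ lets us use them anyway, because the basis can then be chosen separately for each batch.

**Lemma 1.** *Let $Z$ be a stable state and $u\in\operatorname{ran}A$.*

1. *$(1-B/k)\langle u,Gu\rangle\le\langle u,A^\dagger u\rangle$. If $\operatorname{rank}Z<k$, the factor $1-B/k$ can be removed.*
2. *If $k\ge2$, then $\frac1B\mathbb E\big[u_S^\top h\big(\hat K+\frac2k\operatorname{Tr}(\hat K)I\big)u_S\big]\le4\langle u,A^\dagger u\rangle$.*

**Theorem 2.** *Let $Z$ be a stable state with Gram operator $K$. If $k>B$, then for every admissible $K'$, of any rank,*

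$$\mathcal E(K)\le\mathcal E(K')+\frac{B}{2(k-B)}\operatorname{Tr}(A^\dagger K').$$

*If $\operatorname{rank}Z<k$ and $B\ge2$, then $K$ is the unique minimizer of $\mathcal E$.*

The coefficient of the error term depends only on $k/B$, and not on the size of the graph.

### 4.2 The Batch Size Determines the Effective Rank

Let $m=\min\{k,B\}$ and $b=\lfloor m/2\rfloor$. The number $\nu=\max_x\frac1m\sum_{j\le m}\phi_j(x)^2$ measures how localized the leading eigenfunctions are. The next lemma bounds the learned spectrum from both sides on every graph.

**Lemma 2.** *Every stable state, of rank $r$, satisfies:*

1. *$\lambda_j\le\mu_j^{1/q}$ for all $j$;*
2. *$\sum_{j>b}\lambda_j\le(1+\frac1q)\,m\,\mu_{b+1}^{1/q}$ and $\sum_{b<j\le r}\lambda_j/\mu_{j-b}\le(1+\frac1q)\,m\,\mu_{b+1}^{1/q-1}$;*
3. *if $k\ge2$, then $(3+2\nu)\operatorname{Tr}\mathbb C\ge\sum_{j\le m}\big[(\mu_j/4)^{1/q}-\varepsilon\big]$.*

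With population statistics and $\varepsilon=0$, a learned mode $\phi_j$ would have variance $\mu_j^{1/q}$. For small $\varepsilon$, Lemma 2 says that the mini-batch algorithm has the total variance of the first $m$ such modes, up to factors depending on $q$ and $\nu$.

**Definition 2 (Power-law graph).** The graph has decay $(\beta,\Lambda)$ if $\Lambda^{-1}j^{-\beta}\le\mu_j\le\Lambda j^{-\beta}$ for all $j\le n$.

**Theorem 3 (Batch-size law).** *Suppose the graph has decay $(\beta,\Lambda)$ with $0<\beta<q$. Let $k\ge2$, $m\le n$ and $\varepsilon\le\frac12(\mu_m/4)^{1/q}$. Then every stable state satisfies*

$$C^{-1}\min\{k,B\}\le\operatorname{erank}(\mathbb C)\le C\min\{k,B\},$$

*where $C$ depends only on $\beta,\Lambda,q$ and an upper bound on $\nu$.*

For $B\ge k$, this confirms the prediction of RDM: training reaches a constant fraction of the full effective rank. For $k\gg B$, it shows where the mechanism stops. By Theorem 3 of Zhuo et al., the filter still raises the effective rank of every batch whose nonzero eigenvalues are not all equal. Yet the encoder's effective rank is only an $O(B/k)$ fraction of its width.

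**Example (Prefix graph).** Let $\mathcal X=\{0,1\}^N$. A natural example is a uniform prefix of random length $l\le N$, where $\Pr[l\ge i]=2^{-\beta i}$ for $i\le N$. An augmentation fills in the remaining bits uniformly. A Walsh function whose last coordinate is $i$ has eigenvalue $2^{-\beta i}$. Hence $(2j)^{-\beta}\le\mu_j\le j^{-\beta}$ and $\nu=1$, for arbitrarily large $n$.

### 4.3 The Learned Features Support Few-shot Linear Probing

Let a label $y\in[-1,1]$ have regression function $f(x)=\mathbb E[y\mid x]$. Given $\ell$ independent labeled samples with inputs from $\pi$, fit

$$\hat w=\arg\min_w\sum_{i\le\ell}(y_i-w^\top z_{x_i})^2+(\ell+1)\rho^{1/q}|w|^2.$$

Let $\hat f(x)$ be $\hat w^\top z_x$ clipped to $[-1,1]$.

**Theorem 4.** *On any graph, let $Z$ be a stable state, $\ell<B<k$, and $\rho^{1/q}\ge\varepsilon$. Then*

$$\mathbb E\|\hat f-f\|^2\le\frac{8k}{k-B}\sum_j\frac{\rho\,\langle f,\phi_j\rangle^2}{\mu_j+\rho}+\frac{8(3+2/q)}{\ell+1}\sum_{j\le B}\min\{1,(\mu_j/\rho)^{1/q}\}.$$

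The first sum is the approximation error of ridge regression with the positive-pair kernel, whose integral operator is $A$. The second is at most twice that kernel's effective dimension $\operatorname{Tr}A(A+\rho)^{-1}$ (Caponnetto & De Vito, 2007). So for $k\ge2B$, the bound has the form one would obtain from knowing the whole graph, up to a factor depending on $q$. If $f$ takes values $\pm1$ and a positive pair has different labels with probability $\delta$, the first sum is at most $2\delta+\rho$, because $\rho/(\mu+\rho)\le1-\mu+\rho$.

## 5 Regular Batch Designs Cannot Exceed the Law

RDM suggests searching for better target transformations. We now ask whether such a search can remove the limit set by the batch size.

### 5.1 General Batch Designs

A *batch design* is a $C^1$ map $T$, from an open invariant subset of $\mathbb R^{B\times k}$ to $\mathbb R^{B\times k}$, with

$$T(\Pi XO)=\Pi\,T(X)\,O$$

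for all permutation matrices $\Pi$ and orthogonal matrices $O$. Examples are smooth spectral filters, centering, $\ell_2$-normalization, and their compositions. We consider states whose batches all lie in the domain of $T$.

**Lemma 3.** *If $k>B$, each batch design has the form $T(X)=M(X)X$. Here $M(X)\in\mathbb R^{B\times B}$ is determined by $DT(X)[uv^\top]=M(X)uv^\top$ for all $v$ with $Xv=0$.*

With a shared teacher, the mean dynamics are

$$\dot z_x=(A\bar T(Z))_x-c_xz_x.\tag{4}$$

For the squared loss, $c_x=1$. For the cosine loss, the features lie on the unit sphere, target normalization is part of $T$, and $c_x=z_x^\top(A\bar T(Z))_x$ is the mean alignment at $x$. An equilibrium is *linearly stable* if its linearization has no eigenvalue with positive real part.

**Definition 3 (Regularity).** For $k>B$, let

$$L^2=\max_x\mathbb E\big[\|DT(Z_S)\|^2\mid x_1=x\big],\qquad d_x=\mathbb E[M_{11}(Z_S)\mid x_1=x],$$

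where $\|\cdot\|$ is the operator norm. A state is $\kappa$-regular if $\min_xd_x\ge L/\kappa>0$ and $\min_xc_x\ge\max_xc_x/\kappa>0$.

The first condition says that a sample enters its own target with a weight comparable to the overall gain of the design. The second is automatic for the squared loss.

### 5.2 A Rank Bound at Every Width

**Theorem 5.** *Suppose the graph has decay $(\beta,\Lambda)$ with $0<\beta<\frac12$. For every width $k>B$, every batch design and either loss, each $\kappa$-regular, linearly stable equilibrium of (4) satisfies*

$$\operatorname{rank}Z\le C(\beta,\Lambda,\kappa)\,B.$$

This bounds the exact rank, and it needs no assumption on the eigenvectors. To sustain $r$ modes, a design needs a gain large enough for the $r$-th mode. That gain overdrives the stronger modes, which the other samples in the batch must then hold back. The proof shows that they can hold back only $O(B)$ modes.

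**Proposition 1.** *Consider the prefix graph with $0<\beta<q$ and the squared loss.*

1. *Let $2\le B\le n<k$ and $\varepsilon=\frac12(\mu_B/4)^{1/q}$. Every stable state of filter (1) is linearly stable, is $\kappa$-regular with $\kappa$ depending only on $\beta,q$, and has rank $\Theta(B)$.*
2. *For $B=2$ and every $k\le n$, some batch design has a linearly stable equilibrium of rank $k$.*

Thus Theorem 5 has the right order, and it fails without a bound on $\kappa$. The design in part 2 places the negative-pair term of the spectral contrastive loss inside the target.

## 6 Conclusion

For unconstrained features and the squared loss, we proved that SGD with regularized mini-batch target filters converges, identified its objective, and bounded its few-shot error. On slowly decaying power-law graphs with delocalized eigenvectors, and with small regularization, the effective rank is of order $\min\{k,B\}$. Under slow power-law decay, regular stable equilibria of all equivariant single-batch designs have rank $O(B)$. Exceeding that order requires leaving this class, for instance by carrying information across batches.

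Theorems 1–4 do not cover the cosine loss, and Theorem 1 gives no convergence rate. We do not treat parametric networks, online predictors, or the prototype heads of SwAV and DINO, and we have run no experiments.

## References

- H. Araki. On an inequality of Lieb and Thirring. *Lett. Math. Phys.*, 1990.
- M. Arbel, B. Terver, J. Ponce. PEIRA: Learning predictive encoders through inter-view regressor alignment. arXiv:2605.17671, 2026.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- S. Burer, R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 2003.
- A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.
- X. Chen, K. He. Exploring simple Siamese representation learning. *CVPR*, 2021.
- B. Dai, N. Li, D. Schuurmans. Spectral ghost in representation learning. arXiv:2601.20154, 2026.
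- J. Forster, M. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. Syst. Sci.*, 2002.
- I. Gohberg, M. Krein. *Theory and Applications of Volterra Operators in Hilbert Space*. AMS, 1970.
- J.-B. Grill et al. Bootstrap your own latent. *NeurIPS*, 2020.
- M. Halvagal, A. Laborieux, F. Zenke. Implicit variance regularization in non-contrastive SSL. *NeurIPS*, 2023.
- J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- A. Haraux, M. Jendoubi. Convergence of solutions of second-order gradient-like systems with analytic nonlinearities. *J. Differential Equations*, 1998.
- J. Hopfield. Neurons with graded response have collective computational properties like those of two-state neurons. *PNAS*, 1984.
- D. Johnson, A. El Hanchi, C. Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions. *ICLR*, 2023.
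- M. Journée, F. Bach, P.-A. Absil, R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.*, 2010.
- W. Kahan. Spectra of nearly Hermitian matrices. *Proc. AMS*, 1975.
- J. Lee et al. First-order methods almost always avoid saddle points. arXiv:1710.07406, 2017.
- S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. *Les Équations aux Dérivées Partielles*, 1963.
- S. Mei, T. Misiakiewicz, A. Montanari, R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.
- A.-A. Muşat, N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.
- J. Ponce, B. Terver, M. Hebert, M. Arbel. Dual perspectives on non-contrastive self-supervised learning. arXiv:2507.01028, 2025.
- J. Qiu, B. Ma, A. Milzarek, J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness. arXiv:2608.03001, 2026.
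- O. Roy, M. Vetterli. The effective rank: A measure of effective dimensionality. *EUSIPCO*, 2007.
- V. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.*, 2015.
- Y. Tian, X. Chen, S. Ganguli. Understanding self-supervised learning dynamics without contrastive pairs. *ICML*, 2021.
- X. Weng et al. An investigation into whitening loss for self-supervised learning. *NeurIPS*, 2022.
- X. Weng et al. Modulate your spectrum in self-supervised learning. *ICLR*, 2024.
- Z. Zhuo, Y. Wang, J. Ma, Y. Wang. Towards a unified theoretical understanding of non-contrastive learning via rank differential mechanism. *ICLR*, 2023.

## A Omitted Proofs

We use standard matrix inequalities as found in Bhatia (1997). The letters $c,C$ denote positive constants that may change between lines.

### A.1 Proof of Theorem 1

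Write $w=Z$, or $w=(Z,Y)$ with a momentum teacher. Then $w_{t+1}=w_t+\alpha_tF_{\xi_t}(w_t)$. The batches $\xi_t$ are i.i.d. on a finite set, each $F_\xi$ is real analytic, and $F=\mathbb EF_\xi$ is the field (3). Steps 1–3 condition on $w_0$.

**Step 1: Boundedness.** Choose $R\ge B^{1/(4q)}$ that bounds all initial row norms. If all teacher rows have norm at most $R$, then $\|\hat K\|\le R^2$ and

$$|T_i|^2\le B\|\hat Kh(\hat K)^2\|\le BR^{2-4q}\le R^2.$$

By the step-size conditions, each updated row is a convex combination of current rows and targets. So the bound $R$ persists. Fix a closed ball $\mathcal B$ containing a unit neighborhood of all such states.

**Step 2: A Lyapunov function.** We construct an analytic $V$ such that, on $\mathcal B$,

$$\dot V:=DV[F]\le-c|F|^2,\qquad|\nabla V|\le C|F|.\tag{5}$$

Let $P_0$ project onto $\ker A$, and let $P_1=I-P_0$. Use the inner product $(U,U')=\langle U,(A+P_0)^{-1}U'\rangle$. In this metric, $W(Y)=\frac12|Y|^2-\Psi(P_1Y)$ has gradient $g(Y)=Y-A\bar T(P_1Y)$. Hence

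$$A\bar T(Y)-Y=-g(Y)+e,\qquad|e|\le C|P_0Y|.$$

If $Y=Z$, then $P_0\dot Z=-P_0Z$. For large $H$, the function $V=W(Z)+H|P_0Z|^2$ satisfies $\dot V\le-c\Gamma^2$, where $\Gamma^2=|g|^2+|P_0Z|^2$.

With a momentum teacher, put $v=\dot Y=\eta(Z-Y)$. Then $\dot v=-\eta g+\eta e-(1+\eta)v$. The quantity $Q=|P_0Z|^2+|P_0Y|^2/\eta$ satisfies $\dot Q\le-|P_0Z|^2-|P_0Y|^2$. With a cross term as in Haraux & Jendoubi (1998), set

$$V=\eta W(Y)+\tfrac12|v|^2+\delta(g,v)+HQ.$$

Then

$$\dot V=-(1+\eta)|v|^2+\eta(v,e)+\delta\big[(Dg\,v,v)-\eta|g|^2+\eta(g,e)-(1+\eta)(g,v)\big]+H\dot Q.$$

Take $\delta$ small and then $H$ large. Young's inequality gives $\dot V\le-c\Gamma^2$, now with $\Gamma^2=|v|^2+|g|^2+Q$.

In both cases $|F|+|\nabla V|\le C\Gamma$. Since $c\Gamma^2\le|\nabla V||F|$, we also have $\Gamma\le C|F|$, and (5) follows.

**Step 3: Convergence to a point.** This is a Łojasiewicz argument in the style of Tadić (2015). Choose $s$ with $1-a<s<a-\frac12$. The errors $\zeta_t=F_{\xi_t}(w_t)-F(w_t)$ are bounded martingale differences, so $\sum_t\alpha_tt^s\zeta_t$ converges almost surely. Summation by parts gives $\sum_{i\ge t}\alpha_i\zeta_i=O(t^{-s})$. Thus $\tilde w_t=w_t+\sum_{i\ge t}\alpha_i\zeta_i$ satisfies

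$$\tilde w_{t+1}=\tilde w_t+\alpha_t\big(F(\tilde w_t)+O(t^{-s})\big).$$

Let $\gamma_t=|F(\tilde w_t)|+t^{-s}$. By (5) and Taylor's formula, for large $t$,

$$V(\tilde w_{t+1})\le V(\tilde w_t)-c\alpha_t\gamma_t^2+C\alpha_tt^{-2s}.$$

Put $r_t=C\sum_{i\ge t}\alpha_ii^{-2s}=O(t^{1-a-2s})$. Then $V(\tilde w_t)+r_t$ decreases to a limit $V_\infty$. Its excess $U_t>0$ over this limit satisfies $U_t-U_{t+1}\ge c\alpha_t\gamma_t^2$.

The inequality of Łojasiewicz (1963), with compactness, gives $\vartheta<1$ such that $|V-V_\infty|^\vartheta\le C|\nabla V|$ wherever $|V-V_\infty|$ is small in $\mathcal B$. Since $a+s>1$, we can increase $\vartheta<1$ until $\vartheta(a+2s-1)\ge s$. Then $U_t^\vartheta\le C\gamma_t$, so

$$U_t^{1-\vartheta}-U_{t+1}^{1-\vartheta}\ge(1-\vartheta)U_t^{-\vartheta}(U_t-U_{t+1})\ge c\alpha_t\gamma_t.$$

Hence $\sum_t\alpha_t\gamma_t<\infty$, and $\tilde w_t$ and $w_t$ converge. As $\sum_t\alpha_t=\infty$, the limit is a zero of $F$. There $Y=Z=AGZ$.

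**Step 4: Unstable zeros trap only null sets.** We use a pathwise cone argument. For related arguments, see Lee et al. (2017), Muşat & Boumal (2026) and Qiu et al. (2026).

Suppose a zero $w^*$ violates the second-order condition. Then $A^{1/2}\nabla^2\Psi A^{1/2}$, and hence $A\nabla^2\Psi$, has an eigenvalue $g_0>1$. So $J=DF(w^*)$ has a positive eigenvalue. It is $g_0-1$ for a shared teacher, and the positive root $\sigma$ of $(\sigma+1)(\sigma+\eta)=\eta g_0$ otherwise.

Choose $\gamma>0$ below all positive real parts of eigenvalues of $J$. Solving Lyapunov equations on the stable and unstable subspaces of $J-\gamma I$ gives a quadratic form $\mathcal Q$, positive at some vector $v_0$, whose bilinear form satisfies

$$\mathcal Q(\Delta,J\Delta)\ge\gamma\mathcal Q(\Delta)+|\Delta|^2.$$

Almost surely, $\sum_t\alpha_t(\mathbf 1[\xi_t=\xi]-\Pr[\xi])$ converges for every batch $\xi$. Fix such a batch sequence. Then $E_t=\sum_{i\ge t}\alpha_i(DF_{\xi_i}(w^*)-J)$ tends to zero.

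Let $\Delta_t$ be the difference of two orbits that stay in the closed ball of radius $\varrho$ around $w^*$. Substitution shows that $\tilde\Delta_t=(I+E_t)\Delta_t$ satisfies

$$\tilde\Delta_{t+1}=\tilde\Delta_t+\alpha_t\big(J+O(\varrho)+o(1)\big)\tilde\Delta_t.$$

For small $\varrho$, depending only on $w^*$, and all large $t$, we get $\mathcal Q(\tilde\Delta_{t+1})\ge(1+2\gamma\alpha_t)\mathcal Q(\tilde\Delta_t)$. Boundedness therefore forces $\mathcal Q(\tilde\Delta_t)\le0$. So the closed set of states that remain in the ball from time $t$ on meets each line of direction $(I+E_t)^{-1}v_0$ at most once. It has measure zero.

**Step 5: Pulling back to the initialization.** Each step map is analytic. We check that its Jacobian determinant is not identically zero. Choose a teacher $Y$ at which $Y_{S^+}$ has maximal rank. This rank is locally constant, so $T(Y_{S^+};\varepsilon)$ is locally smooth in $(Y,\varepsilon)$ up to $\varepsilon=0$. Since

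$$T(\sigma X;\varepsilon)=\sigma^{1-2q}T(X;\varepsilon/\sigma^2),$$

the derivative of the target at $\sigma Y$ tends to zero as $\sigma\to\infty$. The Jacobian of the step then tends to a triangular matrix with positive diagonal, by the step-size conditions.

Each step map is thus a local diffeomorphism outside a null set, and it pulls null sets back to null sets. Cover the zeros that violate the second-order condition by the interiors of countably many balls from Step 4. An orbit converging to such a zero eventually stays in one of these balls. For almost every batch sequence, this happens only for a null set of $w_0$. Fubini's theorem completes the proof. ∎

### A.2 Proof of Lemma 1

Fix a batch $X=Z_S$. Its SVD gives orthonormal bases $(e_i)_{i\le B}$ and $(v_j)_{j\le k}$ with $\hat Ke_i=s_ie_i$ and $Xv_j=\sqrt{Bs_j}\,e_j$. Beyond the rank, $s_j=0$ and $Xv_j=0$.

Along $X+\delta u_Sv_j^\top$, the first two derivatives of $\hat K$ at $\delta=0$ are

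$$\hat K'=\sqrt{s_j/B}\,(u_Se_j^\top+e_ju_S^\top),\qquad\hat K''=2u_Su_S^\top/B,$$

with $\hat K'=0$ if $s_j=0$. Let $h^{[1]}$ be the divided difference of $h$. The second derivative of $\operatorname{Tr}\psi(\hat K)$ is $\operatorname{Tr}(h(\hat K)\hat K'')+\sum_{i,l}h^{[1]}(s_i,s_l)(\hat K'_{il})^2$. Hence that of $\frac12\operatorname{Tr}\psi(\hat K)$ equals $\frac1B\sum_i\omega_{ij}(e_i^\top u_S)^2$, where

$$\omega_{ij}=h(s_i)+s_jh^{[1]}(s_i,s_j)\quad(i\ne j),\qquad\omega_{jj}=h(s_j)+2s_jh'(s_j).$$

These weights have three properties.

- Since $q\le\frac12$, we have $\omega_{jj}\ge0$.
- For $i\ne j$, $\omega_{ij}$ is a divided difference of $\lambda h(\lambda)$, whose derivative is at least $h(\lambda)/2$. So $\omega_{ij}\ge\frac12h(s_i+s_j)$.
- If $s_j=0$, then $\omega_{ij}=h(s_i)$.

At least $k-B$ of the $s_j$ vanish, so $\sum_j\omega_{ij}\ge(k-B)h(s_i)$. For $k\ge2$, convexity and monotonicity of $h$ also give

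$$\sum_j\omega_{ij}\ge\frac{k-1}2h\Big(s_i+\frac{\operatorname{Tr}\hat K}{k-1}\Big)\ge\frac k4h\Big(s_i+\frac2k\operatorname{Tr}\hat K\Big).$$

Now sum the second-order condition over $U=uv^\top$, with $v$ in a fixed orthonormal basis of $\mathbb R^k$. Within each batch this sum is the trace of a quadratic form in $v$, so it can be computed in the basis $(v_j)$. This yields

$$\frac1B\mathbb E\sum_i\Big(\sum_j\omega_{ij}\Big)(e_i^\top u_S)^2\le k\langle u,A^\dagger u\rangle,$$

and both inequalities follow. If $Zv=0$ for a unit vector $v$, the single direction $U=uv^\top$ gives $\langle u,Gu\rangle\le\langle u,A^\dagger u\rangle$. ∎

### A.3 Proof of Theorem 2

As a function of $K$, $\mathcal E$ is convex with gradient $\frac12(A^\dagger-G)$. The equation $Z=AGZ$ gives $\operatorname{Tr}((A^\dagger-G)K)=0$. Therefore

$$\mathcal E(K')-\mathcal E(K)\ge\tfrac12\operatorname{Tr}\big((A^\dagger-G)K'\big).$$

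By Lemma 1, $\operatorname{Tr}(GK')\le\frac k{k-B}\operatorname{Tr}(A^\dagger K')$, which proves the first claim. If $\operatorname{rank}Z<k$, the same lemma makes the right side nonnegative. For $B\ge2$, every pair of samples occurs in some batch. Strict concavity of $\psi$ then makes $\mathcal E$ strictly convex, so the minimizer is unique. ∎

### A.4 Proof of Lemma 2

From $Z=AGZ$ we obtain

$$Z^*A^\dagger Z=Z^*GZ=\mathbb E[\hat{\mathbb C}h(\hat{\mathbb C})]\preceq\mathbb E[\hat{\mathbb C}^{1-q}]\preceq\mathbb C^{1-q},\tag{6}$$

where the last step uses operator concavity. Let $v_j$ be orthonormal eigenvectors of $\mathbb C$. For $j\le r$, the functions $u_j=Zv_j/\sqrt{\lambda_j}$ are orthonormal and lie in $\operatorname{ran}A$.

*Part 1.* By (6), $\langle u,A^\dagger u\rangle\le\lambda_j^{-q}\|u\|^2$ on the span of $u_1,\dots,u_j$. The min-max principle on $\operatorname{ran}A$ gives $1/\mu_j\le\lambda_j^{-q}$.

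*Part 2.* We may assume $r>b$. Put $\tau=\sum_{j>b}\lambda_j$ and $V=(v_{b+1},\dots,v_r)$. The operator Jensen inequality gives $V^\top\hat{\mathbb C}^{1-q}V\preceq(V^\top\hat{\mathbb C}V)^{1-q}$. The latter matrix has rank at most $m$, so its trace is at most $m^q(\operatorname{Tr}V^\top\hat{\mathbb C}V)^{1-q}$. Taking expectations and using (6),

$$\sum_{b<j\le r}\frac{\lambda_j}{\mu_{j-b}}\le\sum_{b<j\le r}\lambda_j\langle u_j,A^\dagger u_j\rangle\le m^q\tau^{1-q}.\tag{7}$$

The first inequality is Ky Fan's minimum principle followed by summation by parts.

Let $\sigma=m\mu_{b+1}^{1/q}$. Part 1 gives $\sum_{b<j\le m}\lambda_j\le\sigma$. For $j>m$ we have $\mu_{j-b}\le\mu_{b+1}$, so (7) gives $\sum_{j>m}\lambda_j\le\sigma^q\tau^{1-q}$. Thus

$$\tau\le\sigma+\sigma^q\tau^{1-q}\le(1+q)\sigma+(1-q)\tau.$$

So $\tau\le(1+1/q)\sigma$. Substituting into (7) gives the second bound.

*Part 3.* Apply Lemma 1(2) to $u=\phi_j$ with $\mu_j>0$. The weights $(e_i^\top u_S)^2/B$ have expected sum one, so Jensen's inequality gives

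$$h\Big(\tfrac1B\mathbb E[u_S^\top\hat Ku_S]+\tfrac2{kB}\mathbb E[|u_S|^2\operatorname{Tr}\hat K]\Big)\le4/\mu_j.$$

Separating equal and distinct batch indices gives

$$\tfrac1B\mathbb E[u_S^\top\hat Ku_S]\le\langle u,Ku\rangle+\tfrac1B\mathbb E[u(x)^2|z_x|^2],$$

$$\tfrac1B\mathbb E[|u_S|^2\operatorname{Tr}\hat K]\le\operatorname{Tr}\mathbb C+\tfrac1B\mathbb E[u(x)^2|z_x|^2].$$

Inverting $h$, we obtain

$$(\mu_j/4)^{1/q}-\varepsilon\le\langle\phi_j,K\phi_j\rangle+\tfrac2B\mathbb E[\phi_j(x)^2|z_x|^2]+\tfrac2k\operatorname{Tr}\mathbb C.$$

This also holds when $\mu_j=0$. Summed over $j\le m$, the right side is at most $(1+2\nu+2)\operatorname{Tr}\mathbb C$. ∎

### A.5 Proof of Theorem 3

Let $\gamma=\beta/q<1$, and let $H(p)$ be the entropy of $(p_j)$. Lemma 2(3) and the assumption on $\varepsilon$ give $\operatorname{Tr}\mathbb C\ge cm^{1-\gamma}$.

*Lower bound.* Lemma 2(1) now gives $mp_j\le C(m/j)^\gamma$. Hence

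$$\log m-H(p)=\sum_jp_j\log(mp_j)\le\log C+\frac Cm\sum_{j\le m}(m/j)^\gamma\log(m/j)\le\log C+\frac C{(1-\gamma)^2}.$$

The last step compares the sum with $\int_0^1x^{-\gamma}\log(1/x)\,dx$.

*Upper bound.* For $j>m$ we have $j\le2(j-b)$, and so $j^\beta\le2^\beta\Lambda/\mu_{j-b}$. Lemma 2(2) gives $\sum_{j>m}\lambda_jj^\beta\le Cm^{1-\gamma+\beta}$. Therefore $\sum_jp_j(j/m)^\beta\le C$.

Apply Gibbs' inequality with the probability distribution $m/((m+j-1)(m+j))$, $j\ge1$. Since $\log(1+x)\le x^\beta/\beta$,

$$H(p)\le\log m+2\sum_jp_j\log(1+j/m)\le\log m+2C/\beta.\qquad∎$$

### A.6 Proof of Theorem 4

We use a leave-one-out argument with leverage scores, in the spirit of Forster & Warmuth (2002). Put $\lambda=\rho^{1/q}$ and $N=\ell+1\le B$. Draw $N$ labeled samples with feature matrix $X$, and let $f_S$ collect their values of $f$. Set $H=XX^\top(XX^\top+N\lambda I)^{-1}$ and $e=(I-H)f_S$.

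The ridge prediction at $x_i$ from the other $\ell$ samples is $\sum_{l\ne i}H_{il}y_l/(1-H_{ii})$. Given the inputs, its bias is $-e_i/(1-H_{ii})$. Its variance is at most $H_{ii}/(1-H_{ii})$, because $H^2\preceq H$.

If $H_{ii}\le\frac12$, the mean squared error is therefore at most $4e_i^2+2H_{ii}$, and clipping does not increase it. Otherwise the clipped error is at most $4\le8H_{ii}$. By exchangeability,

$$\mathbb E\|\hat f-f\|^2\le\tfrac4N\mathbb E|e|^2+\tfrac8N\mathbb E\operatorname{Tr}H.\tag{8}$$

*First term.* We have

$$\tfrac1N|e|^2\le R_N:=\tfrac1Nf_S^\top(I-H)f_S=\min_w\big\{\tfrac1N|f_S-Xw|^2+\lambda|w|^2\big\}.$$

The objective on $B$ samples is the average of the objectives on its $N$-element subsets. Hence $\mathbb ER_N\le\mathbb ER_B$. On $B$ samples, $I-H=\lambda(\hat K+\lambda)^{-1}$. This is at most $I$, and it is at most $\rho h(\hat K)$ because $\lambda\ge\varepsilon$. By Lemma 1, for $u\in\operatorname{ran}A$,

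$$\mathbb ER_B\le2\|f-u\|^2+2\rho\langle u,Gu\rangle\le\frac{2k}{k-B}\big(\|f-u\|^2+\rho\langle u,A^\dagger u\rangle\big).$$

For $u=A(A+\rho)^{-1}f$, the bracket equals $\sum_j\rho\langle f,\phi_j\rangle^2/(\mu_j+\rho)$.

*Second term.* Let $n_j=\min\{1,\mu_j^{1/q}/\lambda\}$. Here $m=B$, so $b+1\le B\le2(b+1)$ and $Bn_{b+1}\le2\sum_{j\le B}n_j$. If $n_{b+1}=1$, then $\operatorname{Tr}H\le B\le2\sum_{j\le B}n_j$. Otherwise, concavity of $\mathbb C\mapsto\operatorname{Tr}\mathbb C(\mathbb C+\lambda)^{-1}$ and Lemma 2 give

$$\mathbb E\operatorname{Tr}H\le\sum_j\frac{\lambda_j}{\lambda_j+\lambda}\le\sum_{j\le b}n_j+(1+\tfrac1q)Bn_{b+1}\le(3+\tfrac2q)\sum_{j\le B}n_j.$$

Substituting both estimates into (8) proves the theorem. ∎

### A.7 Proof of Lemma 3

Let $v$ be a unit vector with $Xv=0$, and let $O=I-2vv^\top$. Since $XO=X$, equivariance gives $T(X)v=0$ and $DT(X)[UO]=DT(X)[U]O$. For $U=uv^\top$ we have $UO=-U$. So every row of $DT(X)[uv^\top]$ is a multiple of $v$, which defines $M(X)$.

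Any two such vectors $v$ are related by an orthogonal map fixing the rows of $X$. Hence $M(X)$ does not depend on $v$. It inherits permutation equivariance from $T$.

Finally, take $w\perp v$ and $\Omega=wv^\top-vw^\top$. Differentiating $T(Xe^{s\Omega})=T(X)e^{s\Omega}$ at $s=0$ gives $M(X)Xw=T(X)w$. For $w=v$, both sides vanish. ∎

### A.8 Proof of Theorem 5

The linearization need not be symmetric, so we first need a perturbation lemma. Its Schur-form argument is due to Kahan (1975). Write $\|\cdot\|_p$ for the Schatten norm. We use Macaev's theorem (Gohberg & Krein, 1970, Ch. III): for $1<p<\infty$, the map $\Delta$ that keeps the strictly lower triangular part of a matrix satisfies $\|\Delta X\|_p\le C_p\|X\|_p$ in every dimension.

**Lemma 4.** *Let $H$ be Hermitian, and suppose $H+X_1+X_2$ has no eigenvalue with positive real part. For $1<p<\infty$ and every integer $t\ge1$ with $2t$ at most the dimension, the $2t$-th largest eigenvalue of $H$ is at most*

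$$C'_p\big(t^{-1/2}\|X_1\|_2+t^{-1/p}\|X_2\|_p\big).$$

*Proof.* Let $X=X_1+X_2$, and choose a unitary basis in which $H+X$ is upper triangular. Then $\Delta H=-\Delta X$ and $H_{ii}\le-\operatorname{Re}X_{ii}$. So $H\preceq W(X_1)+W(X_2)$, where

$$W(X)=-\Delta X-(\Delta X)^*-\operatorname{Re}\operatorname{diag}X.$$

By Macaev's theorem, $W$ is bounded in both Schatten norms. The $t$-th eigenvalue of a Hermitian matrix is at most $t^{-1/p}$ times its $p$-norm. Weyl's inequality finishes the proof. ∎

*Proof of Theorem 5.* Let $r=\operatorname{rank}Z\ge1$. In this proof, $c$ and $d$ denote multiplication by $c_x$ and $d_x$.

**Step 1: High rank needs high gain.** Suppose $\|M(S)\|\le\|DT(Z_S)\|$. Cauchy–Schwarz and exchangeability give

$$|\langle v,\overline Mu\rangle|^2\le\mathbb E\big[\|DT(Z_S)\|\,|v(x_1)|^2\big]\;\mathbb E\big[\|DT(Z_S)\|\,|u(x_1)|^2\big]\le L^2\|v\|^2\|u\|^2.$$

So $\|\overline M\|\le L$. The same holds on $\mathcal H^k$ for arrays of $k\times k$ blocks.

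For $M$ from Lemma 3, the equilibrium equation is $A\overline MZ=cZ$. Thus the $r$-th singular value of $A\overline M$ is at least $\min_xc_x$. It is also at most $L\mu_r$. Therefore

$$\max_xc_x\le\kappa L\mu_r.\tag{9}$$

**Step 2: The linearization.** Let $P$ be the identity for the squared loss, and the pointwise projection onto $z_x^\perp$ for the cosine loss. On $\mathcal H^k$, put

$$J=A\,D\bar T(Z)\,P-c.$$

The linearization of (4) is the compression of $J$ to $\operatorname{ran}P$. Also, $J$ preserves $\ker P$ and acts there as $-c$. So $J$ is block triangular and has no eigenvalue with positive real part.

The operator $D\bar T(Z)P$ is the batch average of $DT(Z_S)$ composed with the pointwise projections. Write this batch operator as a $B\times B$ array of $k\times k$ blocks $\mathcal M_{il}$. Then $D\bar T(Z)P=d+E+R$, where $E$ acts pointwise and

$$E_x=\mathbb E[\mathcal M_{11}-M_{11}I\mid x_1=x],\qquad(RU)_x=(B-1)\,\mathbb E[\mathcal M_{12}u_{x_2}\mid x_1=x].$$

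By Lemma 3, $\mathcal M_{11}-M_{11}I$ vanishes on vectors orthogonal to the batch. Its rank is at most $B$ and its norm is at most $2\|DT(Z_S)\|$. Hence

$$\|E_x\|\le2L,\qquad\|E_x\|_2^2\le4L^2B.$$

Both $D\bar T(Z)P$ and $d+E$ have norm at most $L$, so $\|R\|\le2L$. A block row of $\mathcal M$ has rank at most $k$. Jensen's inequality applied to the kernel of $R$ therefore gives

$$\|R\|_2^2\le(B-1)^2\,\mathbb E\|\mathcal M_{12}\|_2^2=(B-1)\,\mathbb E\sum_{l\ge2}\|\mathcal M_{1l}\|_2^2\le L^2Bk.$$

**Step 3: The batch interaction is small.** Split $A=A_1+A_2$, where $A_1$ keeps the top $k$ eigenvalues of $A$ on $\mathcal H$. Then $d^{1/2}Jd^{-1/2}=H+X_1+X_2$, with

$$H=d^{1/2}Ad^{1/2}-c,\quad X_1=d^{1/2}(AR+A_1E)d^{-1/2},\quad X_2=d^{1/2}A_2Ed^{-1/2}.$$

Since $L/\kappa\le d_x\le L$, the conjugation increases norms by at most $\sqrt\kappa$.

Let $Q_j$ project $\mathcal H^k$ onto $\phi_j\otimes\mathbb R^k$. Step 2 gives

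$$\|Q_jR\|_2^2\le4L^2k,\qquad\sum_j\|Q_jR\|_2^2\le L^2Bk,\qquad\|Q_jE\|_2^2=\mathbb E\big[\phi_j(x)^2\|E_x\|_2^2\big]\le4L^2B.$$

Because $\mu_j$ is non-increasing and $k>B$,

$$\|AR\|_2^2\le4L^2k\sum_{j\le B}\mu_j^2,\qquad\|A_1E\|_2^2\le4L^2B\sum_{j\le k}\mu_j^2\le4L^2k\sum_{j\le B}\mu_j^2.$$

As $\beta<\frac12$, it follows that $\|X_1\|_2\le CL(Bk)^{1/2}B^{-\beta}$.

Take $p=2/\beta$. The Araki–Lieb–Thirring inequality (Araki, 1990) states that $\operatorname{Tr}(UVU)^s\le\operatorname{Tr}(U^sV^sU^s)$ for $U,V\succeq0$ and $s\ge1$. With $U=A_2$, $V=EE^*$ and $s=p/2$, it gives

$$\|A_2E\|_p^p\le(2L)^{p-2}\sum_{j>k}\mu_j^p\|Q_jE\|_2^2\le(2L\Lambda)^pB/k.$$

So $\|X_2\|_p\le CL(Bk)^{1/p}k^{-\beta}$.

**Step 4: Stability limits the gain.** Let $s$ be a positive integer, to be chosen depending only on $\beta,\Lambda,\kappa$. If $2sB>n$, then $r\le n<2sB$ and we are done. Otherwise, apply Lemma 4 with $t=sBk$.

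On $\mathcal H^k$, each $\mu_j$ is repeated $k$ times. So the $2t$-th eigenvalue of $H$ is at least $L\mu_{2sB}/\kappa-\max_xc_x$. Use (9) and $r\le k$, and divide by $L$:

$$\frac{(2sB)^{-\beta}}{\kappa\Lambda}\le Cs^{-1/2}B^{-\beta}+Cr^{-\beta}.$$

Here $C$ does not depend on $s$. Since $\beta<\frac12$, we can choose $s$ so that the first term on the right is at most half of the left side. Then $r\le C(\beta,\Lambda,\kappa)B$. ∎

### A.9 Proof of Proposition 1

*Part 1.* The operators $A\nabla^2\Psi$ and $A^{1/2}\nabla^2\Psi A^{1/2}$ have the same eigenvalues. So every stable state is linearly stable.

Since $k>n$, Theorem 2 shows that $K$ is the unique minimizer of $\mathcal E$. It is therefore invariant under bit flips, which act transitively on the graph. Thus $|z_x|^2=\operatorname{Tr}\mathbb C$ for all $x$. Lemma 2 gives $\operatorname{Tr}\mathbb C\le CB^{1-\beta/q}\le CB\varepsilon$.

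Here $M=h(\hat K)$, so Jensen's inequality gives $d_x\ge h(|z_x|^2/B)\ge c\varepsilon^{-q}$. The map $T$ applies the odd, $\varepsilon^{-q}$-Lipschitz function $\sigma\mapsto\sigma h(\sigma^2/B)$ to singular values. By Hermitian dilation, $T$ is $\varepsilon^{-q}$-Lipschitz in Frobenius norm. So $L\le\varepsilon^{-q}$, and $\kappa$ is bounded in terms of $\beta$ and $q$. Theorem 5 bounds the rank from above. Theorem 3 bounds it from below, since the rank is at least the effective rank.

*Part 2.* Take $g>1/\mu_k$. For a batch with rows $z_1,z_2$, set $T_1=g\,(z_1-(z_1^\top z_2)z_2)$, and define $T_2$ symmetrically. Then $\bar T(Z)=gZ(I-\mathbb C)$. So (4) becomes $\dot Z=-A\nabla\Phi(Z)$, where

$$\Phi(Z)=\tfrac g4\big\|ZZ^*-(I-A^{-1}/g)\big\|_2^2.$$

The top $k$ eigenvalues of $I-A^{-1}/g$ are positive. Its best positive semidefinite approximation of rank at most $k$ therefore has rank exactly $k$. This gives a minimizer of $\Phi$ of rank $k$. There $\nabla^2\Phi\succeq0$, so $-A\nabla^2\Phi$ has no eigenvalue with positive real part. ∎
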